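\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\title{Notice Given, Notice Wasted: The Worst Case of Replanning with Advance Notice of Income}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advance notice of a work schedule helps a worker financially only if her spending makes use of it. Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian measure the benefit of notice with an online algorithm. It replans consumption over the announced weeks and values leftover money as a worker without notice would. Their theory bounds the value of lookahead itself, and does not say how much of that value the algorithm collects.

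We answer this question up to constant factors in the setting of their theory: square-root utility, with no borrowing, discounting or interest. With $k$ steps of notice in a job of $T>k$ steps, the algorithm's worst-case share of the optimal gain from notice is $\Theta(k^2/T^2)$. The hard instances have independent two-valued incomes whose distributions vary over time. On them, one step of notice, used well, is worth almost as much as the entire schedule. The matching guarantee holds for every finitely supported income process, with arbitrary correlations. Its proof also shows that the algorithm does at least as well as the optimal worker without notice on every realization.

Two further examples show that the waste can be large in absolute terms. With correlated incomes in $[0,Y]$, notice can be worth $\Omega(k\sqrt Y)$ while the algorithm gains $O(k^2\sqrt Y/T)$. With i.i.d.\ random returns, no income and a long horizon, its total utility can be a fraction of the optimum that is exponentially small in $k$.
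\end{abstract}

\section{Introduction}
\label{sec:intro}

Many hourly workers learn their schedules, and hence their pay, only shortly before they work. Rules that require advance notice are meant to let them plan. To weigh such a rule against alternatives such as cash compensation, one needs an estimate of what the notice is worth.

Nokhiz et al.~\cite{source} study this question in a consumption and savings model. For square-root utility with no discounting or interest, they show that $k$ steps of lookahead can be worth $\Omega(k\sqrt Y)$ when incomes lie in $[0,Y]$. Their experiments use a specific policy, their Algorithm~1, which we call \emph{replanning}. At each step it optimizes consumption over the announced window, carries out the first decision, and starts again. Assets at the end of the window are valued by a table computed for a worker with no lookahead.

There is good reason to expect this to work well. In unconstrained linear-quadratic control with i.i.d.\ zero-mean noise, the same recipe is exactly optimal~\cite{yu}. But a worker cannot borrow, and no performance guarantee for replanning is proved in~\cite{source}. How much of the value of notice does it collect? What is the best guarantee that could be proved for it?

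We show that the borrowing constraint changes the answer. A worker who hears of a raise in advance can start enjoying it early only if she has savings to run down. Notice therefore gives her a reason to hold savings \emph{before} any news arrives. Replanning misses this reason, because each plan assumes that no further notice will be given.

\paragraph{Contributions.} Let $\OPT_k$ be the best expected utility with lookahead $k$ over $T$ steps, and let $\ALG_k$ be that of replanning. Utility is $\sqrt c$ throughout. The first three results assume no discounting or interest, and $1\le k<T$.

\begin{itemize}
\item \textbf{A Hard Instance for Replanning:} There are independent, non-identically distributed incomes for which
\[
0\le\ALG_k-\OPT_0\le \frac{12k(k+1)}{T(T+1)}\,(\OPT_1-\OPT_0)
\]
and $\OPT_1>\OPT_0$ (Theorem~\ref{thm:hard}). Over $26$ weeks, the horizon used in~\cite{source}, replanning with two weeks of notice can collect less than $10.3\%$ of what a single week is worth.

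\item \textbf{A Loss Linear in the Lookahead:} For $T\ge3$ there are correlated incomes in $[0,Y]$ with $\OPT_k-\OPT_0=\Omega(k\sqrt Y)$ and $\ALG_k-\OPT_0\le k^2\sqrt Y/T$ (Theorem~\ref{thm:large}). So when $T/k$ is large, the gap that~\cite{source} finds between informed and uninformed workers also separates two equally informed workers, one of whom replans.

\item \textbf{A Matching Guarantee:} For every finitely supported income process, replanning collects an $\Omega(k^2/T^2)$ share of the value of \emph{complete} foresight. It also does at least as well as the optimal policy without lookahead on every realization (Theorem~\ref{thm:guarantee}). Its worst-case share is therefore $\Theta(k^2/T^2)$.

\item \textbf{Lookahead over Returns:} With no income and i.i.d.\ positive, finitely supported returns satisfying $\beta\,\E\sqrt R=1$, where $\beta$ is the discount factor, we find the exact limits as $T\to\infty$. For nonconstant returns, $\OPT_k/\OPT_0$ tends to a limit exponential in $k$, while $\ALG_k/\OPT_0$ tends to a limit below $2$ (Theorem~\ref{thm:returns}).
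\end{itemize}

We review earlier work in \S\ref{sec:related} and set up the model in \S\ref{sec:model}. The four theorems are proved in \S\ref{sec:theory}, and \S\ref{sec:discussion} describes what they leave open.

\section{Related Work}
\label{sec:related}

\paragraph{Advance Notice and Consumption.} The closest work is~\cite{source}, from which we take the model and the algorithm. Its lower bound reappears in~\cite{autonomy}. That bound compares workers with different information, whereas we compare policies with the same information. The underlying problem of saving without borrowing is classical~\cite{deaton}.

\paragraph{Model Predictive Control.} Replanning is model predictive control with the no-lookahead value function as its terminal value. Yu et al.~\cite{yu} prove the optimality result mentioned above. For more general disturbances in the linear-quadratic setting, they show that the performance ratio tends to one exponentially fast in $k$. The argument that re-optimizing a plan cannot hurt \emph{in expectation} is standard for rollout and open-loop feedback control~\cite{bertsekas}. Our guarantee starts from it, and strengthens it both to every realization and to a definite share of the attainable gain.

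\paragraph{Failures of Replanning.} Merlis~\cite{merlis} shows that model predictive control can be exponentially suboptimal in tabular Markov decision processes with lookahead. His example has exponentially many states and uses the controller's failure to anticipate information that it will receive later. A recent study of scheduling~\cite{mining} shows that replanning can forfeit all value when information is revealed by the decisions themselves. Our examples share this theme of ignored option value. They have one asset, concave utility and exogenous information, and for income lookahead they come with a matching guarantee. We know of no earlier bound, in either direction, on the share collected in this model.

\paragraph{Energy Harvesting.} A transmitter that stores harvested energy faces the same constraints as our worker. The staircase shape of deterministic optima in Lemma~\ref{lem:shape}(a) is well known there~\cite{yang}. Zibaeenejad et al.~\cite{ziba} characterize optimal lookahead policies for Bernoulli arrivals and a finite battery.

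\section{Consuming under Advance Notice: The Replanning Algorithm}
\label{sec:model}

\subsection{Our Model}

Until \S\ref{sec:returns}, the discount factor and all returns equal $1$. Let $y_t\ge0$ be the money that becomes available at step $t\in\{1,\dots,T\}$, with the initial assets counted as $y_1$. The vector $y$ has a known distribution with finitely many possible values, which we call \emph{scenarios}. Let $\F_t$ be generated by $y_1,\dots,y_{\min(t,T)}$. Intervals of steps are intervals of integers.

A consumption vector $x\ge0$ has savings and utility
\[
s_t(x)=\sum_{i\le t}(y_i-x_i),\qquad U(x)=\sum_{t=1}^Tu(x_t),\qquad u(x)=\sqrt x.
\]
It is \emph{feasible} if $s_t(x)\ge0$ for all $t$. A policy has \emph{lookahead $k$} if each $x_t$ is $\F_{t+k}$-measurable, and $\OPT_k$ is the maximum of $\E U(x)$ over such feasible policies. In particular, $\OPT_T$ is the expected offline optimum.

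\paragraph{The worker without lookahead.} Her value functions are given by $W_T=0$ and
\[
Q_t(a)=\max_{0\le x\le a}\{u(x)+W_t(a-x)\},\qquad W_t(s)=\E[Q_{t+1}(s+y_{t+1})\mid\F_t].
\]
They are continuous, concave and nondecreasing, and primes denote their right derivatives. We call the unique optimal split of the cash $a$ the \emph{no-lookahead rule}, and write $z$ for the resulting policy. Because $u$ and $W_t$ are concave, consumption and savings under this rule are both nondecreasing in $a$.

\begin{lemma}\label{lem:marginal}
\begin{enumerate}
\item[(a)] For $x>0$ and $s\ge0$, we have $Q_t'(x+s)\le\max\{u'(x),W_t'(s)\}$.
\item[(b)] Suppose that, given the history up to $t$, all later incomes are surely at least $b>0$. Then $W_t'(0)\le u'(b)$, and $Q_t'(b+s)\le u'\big(b+\frac{s}{T-t+1}\big)$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the maximum in (a). The coordinates of an optimal split of $x+s+\gamma$ exceed those of $(x,s)$ by a total of at least $\gamma$. Removing $\gamma$ from this excess leaves a split of $x+s$ and, by concavity, loses at most $\lambda\gamma$. This proves (a).

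For (b), use backward induction. We have $W_T'=0$, and for $t<T$ the bound on $Q'_{t+1}$ gives $W_t'(s')\le u'(b+s'/(T-t))$. Now apply (a) with consumption $b+s/(T-t+1)$.
\end{proof}

\subsection{Replanning with Lookahead}

Fix $1\le k<T$. At step $t$, with $n=\min(t+k,T)$, replanning solves
\[
\max_{x_t,\dots,x_n}\ \sum_{j=t}^{n}u(x_j)+W_n(s_n(x))
\]
over feasible continuations of its past consumption. It then consumes $c_t=x_t$. We write $\ALG_k=\E U(c)$.

Maximizing over $x_n$ first turns the last two terms into $Q_n$, which is the table of~\cite{source}. So this is their Algorithm~1 with $k$ future paychecks known.\footnote{Their incomes are indexed one step earlier than ours, and the lookahead parameter in their pseudocode equals $k-1$.} They draw all incomes from one distribution, while we let it vary. For independent incomes the table still depends only on assets and time. For correlated incomes, we give the algorithm the correct table conditional on everything announced.

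\paragraph{Plans.} The \emph{plan} $p^t$ is the random vector that consists of $c_1,\dots,c_{t-1}$, then the solution above on the \emph{window} $[t,n]$, and then the no-lookahead rule. Let $\cP_t$ be the convex set of feasible random vectors $x$ such that $x_j=c_j$ for $j<t$ and every $x_j$ is $\F_{\max(j,t+k)}$-measurable. By dynamic programming, $p^t$ is the unique maximizer of $\E[U(x)\mid\F_{t+k}]$ over $\cP_t$.

We use this description to define $p^t$ for $1-k\le t\le0$ as well. Then $p^{1-k}=z$ and $p^{T-k}=c$. Each $p^t$ follows the no-lookahead rule from step $t+k$ on, including that step.

\begin{lemma}\label{lem:shape}
Let $t\ge1$. In (b) and (c), let $t\le i\le j\le n=t+k\le T$.
\begin{enumerate}
\item[(a)] On its window, $p^t$ is nondecreasing, and it increases only after a step at which its savings are zero.
\item[(b)] If $p^i_j<p^t_j$, then $p^i$ is constant on $[j,n]$.
\item[(c)] If $c$ and $p^t$ agree before step $i$ and $c_i>p^t_i$, then $p^t$ is constant on $[i,n]$.
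\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, we could move two adjacent entries slightly closer together, which would be feasible and would raise utility.

For the other parts, let
\[
r_j(s)=\min_{j\le l\le n}\frac{s+y_j+\dots+y_l}{l-j+1},\qquad r_j[x]=r_j(s_{j-1}(x)).
\]
This is the highest constant rate affordable on $[j,n]$. By (a), $p^i_j$ is an affordable rate. If $p^i_j<p^i_n$, this rate exhausts the savings just before the next increase. Hence
\begin{equation}\label{eq:rate}
p^i_j=\min\{r_j[p^i],\,p^i_n\}\qquad(t\le i\le j\le n).
\end{equation}
In (c) we have $r_i[p^t]=r_i[p^i]\ge c_i>p^t_i$, so \eqref{eq:rate} gives $p^t_i=p^t_n$.

For (b), put $x=p^i$ and $m=p^t$. By \eqref{eq:rate}, applied to $p^l$ when $l<i$, we have $x_l\le r_l[x]$ on all of $[t,n]$. Let $e$ be the first step in $[t,n]$ with $m_e=m_n$, so that $m_l=r_l[m]$ for $t\le l<e$. The map $s\mapsto s-r_l(s)$ is nondecreasing. Induction from $s_{t-1}(x)=s_{t-1}(m)$ therefore gives $s_l(x)\ge s_l(m)$ for $l<e$. Hence $r_l[x]\ge m_l$ for $t\le l\le e$.

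A rate stays affordable if no more than that rate is consumed, so $r_l[x]$ is nondecreasing in $l$. Thus $r_l[x]\ge m_l$ for $l>e$ too. By \eqref{eq:rate}, $x_j<m_j$ now forces $x_j=x_n$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

We first give instances on which replanning wastes its lookahead. We then show that, up to a constant factor, no instance yields a smaller share. Finally, we turn to random returns.

\subsection{Replanning Can Waste Almost All of the Notice}

In our first instance, base pay declines slowly and each step carries a small chance of a bonus. That chance is enough to stop a worker without notice from saving against the decline. A worker with one step of notice can save at almost no cost, because she can spend her savings just before a bonus arrives.

\begin{theorem}\label{thm:hard}
For every $T\ge2$ and $\zeta\in(0,1)$ there are independent incomes, each taking at most two values in $[1-\zeta,1+\zeta]$, such that
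\[
\OPT_1-\OPT_0\ge(1-\zeta)(\OPT_T-\OPT_0)>0
\]
and, simultaneously for all $1\le k<T$,
\[
\ALG_k-\OPT_0\le\frac{12k(k+1)}{T(T+1)}\,(\OPT_1-\OPT_0).
\]
\end{theorem}

\begin{proof}
All asymptotic notation refers to $\delta\to0$ with $T$ fixed. Put $\eps=\delta^{T+1}$ and $v_t=\frac{T+1}2-t$, and let
\[
y_t=1+\eps v_t+\delta^t\xi_t.
\]
Here $\xi_1=0$, and $\xi_2,\dots,\xi_T$ are independent Bernoulli variables with means $q_t=T^2\eps\delta^{-t}=o(1)$. Let $\tau$ be the step of the first bonus, with $\tau=T+1$ if there is none.

The \emph{regret} of a policy in a scenario is its shortfall from the offline optimum, so it is always nonnegative. With probability $1-o(1)$ there is no bonus. The offline optimum then consumes $1$ at every step, because the prefix sums of $v$ are nonnegative and its total is zero. In this scenario, a path $1+\eps w$ with $\sum_t w_t=0$ has regret $\frac{\eps^2}8(\|w\|^2+o(1))$.

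\emph{The regret of replanning.} Let $b=1+\eps v_T$. For $1\le n<T$, Lemma~\ref{lem:marginal}(b) gives
\[
W_n'(0)\le(1-q_{n+1})\,u'(b)+q_{n+1}\,u'(b+\delta^{n+1}/T)=u'(b)-(1+o(1))\frac{T\eps}4.
\]
On the other hand, $u'(1+\eps v_1)=u'(b)-(1+o(1))(T-1)\eps/4$. So for small $\delta$,
\begin{equation}\label{eq:nosave}
W_n'(0)\le u'(1+\eps v_1)\qquad\text{for all }n.
\end{equation}

In the scenario with no bonus, consider the plan that spreads all the money of the window evenly over the window. It is feasible because incomes decrease. By \eqref{eq:nosave}, it is optimal if its level is at most $1+\eps v_1$. That holds at every step by induction: the first level is an average of incomes, and each later level is a weighted average of the previous level and the newly announced income, if there is one.

Write $c_t=1+\eps w_t$ and $s_t(c)=\eps\sigma_t$ in this scenario. With $j=\min(k,T-t)$, even spreading gives
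\[
\sigma_t=\frac j{j+1}\,\sigma_{t-1}+\frac j2.
\]
Hence $\sigma_0=\sigma_T=0$ and $0\le\sigma_t\le k(k+1)/2$. Since $v_t-w_t=\sigma_t-\sigma_{t-1}$ and $w\ne v$, summation by parts yields
\begin{equation}\label{eq:energy}
\|v\|^2-\|w\|^2<2\langle v,v-w\rangle=2\sum_{t<T}\sigma_t\le k(k+1)(T-1).
\end{equation}
By \eqref{eq:nosave}, the worker without lookahead simply consumes her income in this scenario. Discarding the regret in all other scenarios, we get
\begin{equation}\label{eq:reglow}
\OPT_T-\ALG_k\ge\tfrac{\eps^2}8(\|w\|^2-o(1)),\qquad
\OPT_T-\OPT_0\ge\tfrac{\eps^2}8(\|v\|^2-o(1)).
\end{equation}

\emph{Two comparison policies.} The first has no lookahead. It consumes the base pay and spreads each bonus over the remaining steps:
\[
x_t=1+\eps v_t+\sum_{j\le t}\frac{\delta^j\xi_j}{T-j+1}.
\]
The second has lookahead one. It consumes $1$ before step $\tau-1$, spends all its cash at step $\tau-1$, and agrees with $x$ afterwards. If there is no bonus, their regrets are $\frac{\eps^2}8(\|v\|^2+o(1))$ and $0$.

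Suppose $\tau\le T$. Let $\mu_1$ and $\mu_2$ be the mean incomes on $[1,\tau-1]$ and $[\tau,T]$. Then $\mu_1<\mu_2$, since $\eps=o(\delta^T)$. Money cannot move from the second interval to the first, so by concavity the offline optimum is at most
\[
(\tau-1)\sqrt{\mu_1}+(T-\tau+1)\sqrt{\mu_2}.
\]
Both policies have mean consumption $\mu_1$ and $\mu_2$ on these intervals, and they deviate from these means by $O(\eps+\sum_{j>\tau}\delta^j\xi_j)$. By Taylor's theorem their regret is $O(\eps^2+\sum_{j>\tau}\delta^{2j}\xi_j)$. All scenarios with a bonus together therefore contribute at most
\[
\sum_{t=2}^Tq_t\cdot O\Big(\eps^2+\sum_{j>t}q_j\delta^{2j}\Big)=\sum_{t=2}^TO\big(\eps\delta^{-t}\cdot\eps\delta^{t+1}\big)=o(\eps^2)
\]
to the expected regret.

Combining this with \eqref{eq:reglow}, both $\OPT_1-\OPT_0$ and $\OPT_T-\OPT_0$ equal $\frac{\eps^2}8(\|v\|^2+o(1))$, while
\[
\ALG_k-\OPT_0\le\tfrac{\eps^2}8(\|v\|^2-\|w\|^2+o(1)).
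\]
Since $\|v\|^2=T(T^2-1)/12$ and \eqref{eq:energy} is strict, any small enough $\delta$ works.
\end{proof}

\paragraph{Remark.} The only properties of the algorithm's terminal value that we used are concavity and \eqref{eq:nosave}. Every mean income is at least $1+\eps v_1$, so a table computed from mean incomes also satisfies \eqref{eq:nosave}. The same bound thus holds for certainty-equivalent replanning.

\medskip
The utility at stake in Theorem~\ref{thm:hard} is tiny. Replacing the bonuses by one permanent raise makes it as large as the gap in~\cite{source}.

\begin{theorem}\label{thm:large}
There is an absolute constant $\kappa>0$ with the following property. For every $T\ge3$ and $Y>0$ there is an income process with values in $[Y/12,Y]$ such that, for all $1\le k<T$,
\[
\OPT_k-\OPT_0\ge\kappa\,k\sqrt Y\qquad\text{and}\qquad\ALG_k-\OPT_0\le\frac{k^2\sqrt Y}{T}.
\]
\end{theorem}

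\begin{proof}
By scaling, take $Y=12$. Let $\eps=1/T$ and $b_t=2-\eps t$. At each of the steps $2,\dots,T$, a worker who has not yet been promoted is promoted with probability $2\eps$. Let $\tau$ be the step of promotion, with $\tau=T+1$ if there is none. Her income is $b_t$ for $t<\tau$ and $12$ for $t\ge\tau$.

\emph{Marginal values.} For $x\in[1,3]$ we have $u'(12)\le u'(x)/2$, and so
\begin{equation}\label{eq:drift}
(1-2\eps)u'(x)+2\eps u'(12)\le(1-\eps)u'(x)\le u'(x+2\eps).
\end{equation}
We claim that in every scenario
\begin{equation}\label{eq:table}
W_n'\big(\eps\tbinom j2\big)\le u'(b_n+j\eps)\qquad(1\le n\le T,\ 0\le j\le T).
\end{equation}
This is clear for $n=T$. It is also clear after promotion, where $W_n'(0)\le u'(12)$ by Lemma~\ref{lem:marginal}(b). The case $j=0$ follows from the case $j=1$.

For $j\ge1$ before promotion, use backward induction on $n$. If there is no promotion at step $n+1$, split the cash $b_{n+1}+\eps\binom j2$ into consumption $x=b_{n+1}+(j-1)\eps$ and savings $\eps\binom{j-1}2$. By Lemma~\ref{lem:marginal}(a) and induction, its marginal value is at most $u'(x)$. If there is a promotion, the marginal value is at most $u'(12)$. As $x+2\eps=b_n+j\eps$, inequality \eqref{eq:drift} completes the induction.

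In particular $W_n'(0)\le u'(y_n)$ always, so $z=y$ and $\OPT_0=\E U(y)$.

\emph{Replanning saves little.} We show that $s_t(c)\le\eps k^2$ for $t<\tau$. At the first violation we would have $c_t<b_t$. By Lemma~\ref{lem:shape}(a), the plan $p^t$ stays at $c_t$ while its savings are positive. Since $y_{t+j}\ge b_t-j\eps$, these savings remain above
\[
\eps k^2-\eps\tbinom{k+1}2=\eps\tbinom k2
\]
throughout the window. By \eqref{eq:table}, final savings beyond $\eps\binom k2$ have marginal value at most $u'(b_t)<u'(c_t)$. Consuming slightly more at the end of the window would improve the plan, a contradiction.

Concavity and summation by parts now give
\[
U(c)-U(y)\le\sum_{t<T}s_t(c)\big(u'(y_{t+1})-u'(y_t)\big)\le\eps k^2u'(1)=\frac{k^2}{2T},
\]
because only the terms with $t+1<\tau$ can be positive.

\emph{A better policy.} For $\gamma\in(0,1)$, let $x$ be the policy whose savings are
\[
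s_t=\gamma\min\{t,\;k,\;\max(\tau-1-t,0)\}.
\]
It has lookahead $k$ and is feasible. It differs from $y$ in at most $2k$ steps, and by $\gamma$ in each. For $a\ge1$ and $|d|\le1$ we have $u(a+d)\ge u(a)+u'(a)d-d^2/2$. Therefore
\[
U(x)-U(y)\ge\sum_{t<T}s_t\big(u'(y_{t+1})-u'(y_t)\big)-k\gamma^2.
\]
Whenever $s_t>0$ we have $t+1<\tau$, and then $u'(y_{t+1})-u'(y_t)\ge\eps|u''(2)|\ge\eps/12$. With probability $(1-2/T)^{T-1}\ge1/9$ there is no promotion, in which case
\[
\sum_ts_t=\gamma\sum_t\min\{t,k,T-t\}\ge\frac{\gamma k}{T-1}\sum_t\min\{t,T-t\}\ge\frac{\gamma kT}4.
\]
The expected gain is thus at least $k(\gamma/432-\gamma^2)$. Taking $\gamma=1/864$ finishes the proof.
\end{proof}

\subsection{A Matching Guarantee}

We now show that the order $k^2/T^2$ in Theorem~\ref{thm:hard} is the true worst case.

\begin{theorem}\label{thm:guarantee}
For every finitely supported nonnegative income process and every $1\le k<T$, we have $U(c)\ge U(z)$ in every scenario, and
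\[
\ALG_k-\OPT_0\ge\frac{k^2}{12801\,T^2}\,(\OPT_T-\OPT_0).
\]
Consequently, taking the infimum over processes with $\OPT_k>\OPT_0$,
\[
\frac{k^2}{12801\,T^2}\le\inf\frac{\ALG_k-\OPT_0}{\OPT_k-\OPT_0}\le\frac{12k(k+1)}{T(T+1)}.
\]
\end{theorem}

The idea is that a large revision of the plan must produce a large gain, while a path that needs only small revisions is nearly optimal offline. Comparing only consecutive plans would lose a factor of $k$. We therefore compare plans that are many steps apart.

The difficulty is that the older plan is no longer available, since the worker has already departed from it. The next lemma repairs the older plan without lowering its utility. It uses the pairwise averaging steps of majorization theory~\cite{moa}.

\begin{lemma}\label{lem:repair}
Let $1-k\le t<i\le T-k$ and $J=[t+1,i+k-1]\cap[1,T]$. There is an $h\in\cP_i$ that agrees with $p^t$ outside $J$ and satisfies $h|_J=D\,p^t|_J$. Here $D$ is a doubly stochastic matrix that may depend on the scenario.
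\end{lemma}

\begin{proof}
We use induction on $i$, starting with $h=p^t$ for $i=t+1$. Suppose $h$ works for $i$. If $i\le0$, it also works for $i+1$. Otherwise put $n=i+k$, $p=p^i$ and $\theta=c_i=p_i$. We must change $h_i$ to $\theta$.

The vectors $h$ and $p^t$ have the same sum on $J$, so they have the same cash at step $n$. Thus both $h$ and $p$ follow the no-lookahead rule at step $n$. By the monotonicity of that rule,
\begin{equation}\label{eq:comono}
(h_n-p_n)\big(s_n(h)-s_n(p)\big)\ge0.
\end{equation}
Recall also that $h$ and $p$ agree before step $i$.

If $h_i\neq\theta$, we will find $j\in(i,n]$ such that $\theta$ lies between $h_i$ and $h_j$. We then replace $(h_i,h_j)$ by $(\theta,h_i+h_j-\theta)$, which is a doubly stochastic operation.

Suppose $h_i>\theta$. If $h>\theta$ on all of $[i,n]$, then consuming $\theta$ never exhausts the savings there. By Lemma~\ref{lem:shape}(a), $p=\theta$ on $[i,n]$. This gives $h_n>p_n$ and $s_n(h)<s_n(p)$, contradicting \eqref{eq:comono}. So some $h_j\le\theta$. The replacement postpones consumption and is feasible.

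Suppose $h_i<\theta$. If $h<\theta\le p$ on all of $[i,n]$, then $h_n<p_n$ and $s_n(h)>s_n(p)$, again contradicting \eqref{eq:comono}. So let $j$ be the first step after $i$ with $h_j\ge\theta$. After the replacement, the entries on $[i,j-1]$ are at most $\theta$, and hence at most those of the feasible plan $p$. The savings from step $j$ on are unchanged. So the replacement is feasible.

All these choices can be made $\F_n$-measurably, so the new vector lies in $\cP_{i+1}$.
\end{proof}

We measure revisions in the coordinate $f(x)=x^{1/4}$. For $g>0$ and $x\ge0$,
\begin{equation}\label{eq:bregman}
\frac{g^2}2+\frac x{2g^2}-\sqrt x=\frac12\big(g-f(x)\big)^2\Big(1+\frac{f(x)}g\Big)^2.
\end{equation}
For a random variable $X\ge0$, taking $g=f(\E X)$ gives
\begin{equation}\label{eq:jensen}
\sqrt{\E X}-\E\sqrt X\ge\tfrac12\,\E\big(f(X)-f(\E X)\big)^2.
\end{equation}
This is trivially true when $\E X=0$ as well.

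Let $L=\lceil k/5\rceil$, so that $5L\le k+4$. A \emph{block} is an interval $[t_0,t_1]\subseteq[1,T-k]$ with $t_1\le t_0+L$. Its \emph{test set} is $M=[t_0+L,t_0+2L-1]$, which lies in the window of every plan made during the block. Define
\[
\phi_t=\frac1L\sum_{j\in M}f(p^t_j),\qquad\eta=\max_{t_0\le t\le t_1}|\phi_t-\phi_{t_0}|.
\]

\begin{lemma}\label{lem:move}
For every block, $\E\eta^2\le\frac{64}L\,\E[U(p^{t_1})-U(p^{t_0})]$.
\end{lemma}

\begin{proof}
Fix $t_0\le t<i\le t_1$, and let $Z=\E[U(p^i)-U(p^t)\mid\F_{i+k}]$. We first show that
\begin{equation}\label{eq:twotime}
L(\phi_i-\phi_t)^2\le4Z.
\end{equation}

Take $h$, $D$ and $J$ from Lemma~\ref{lem:repair}. The entries of $h$, $p^t$ and $p^i$ on $J$ are $\F_{i+k}$-measurable. Applying \eqref{eq:jensen} to each row of $D$ gives
\[
U(h)-U(p^t)\ge\tfrac12\sum_{j,l\in J}D_{jl}\big(f(p^t_l)-f(h_j)\big)^2.
\]
Next, $p^i$ is conditionally at least as good as $(1-\lambda)p^i+\lambda h\in\cP_i$. Apply \eqref{eq:jensen} to each entry of this mixture, divide by $\lambda$, and let $\lambda\to0$. This gives
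\[
\E[U(p^i)-U(h)\mid\F_{i+k}]\ge\tfrac12\sum_{j\in J}\big(f(h_j)-f(p^i_j)\big)^2.
\]
Let $(A_r)_{r\in J}$ and $(B_r)_{r\in J}$ be the nondecreasing rearrangements of $f(p^t)|_J$ and $f(p^i)|_J$. Adding the two inequalities, we obtain
\begin{equation}\label{eq:sorted}
4Z\ge\sum_{j,l\in J}D_{jl}\big(f(p^t_l)-f(p^i_j)\big)^2\ge\sum_{r\in J}(A_r-B_r)^2.
\end{equation}
The last step holds because $D$ is a mixture of permutations (Birkhoff's theorem) and the sorted matching minimizes squared distance.

Put $d=i-t\le L$. By Lemma~\ref{lem:shape}(a), $p^t|_J$ is sorted apart from its last $d-1$ entries, and $p^i|_J$ is sorted apart from its first $d-1$ entries. So for $j\in[i,t+k]$,
\begin{equation}\label{eq:ranks}
A_j\le f(p^t_j)\le A_{j+d-1},\qquad B_{j-d+1}\le f(p^i_j)\le B_j.
\end{equation}
By Cauchy--Schwarz, it follows that $\phi_i-\phi_t\le\frac1L\sum_{j\in M}(B_j-A_j)\le\sqrt{4Z/L}$.

For the other direction, suppose $j\in M$ and $p^i_j<p^t_j$. Lemma~\ref{lem:shape}(b) gives $p^i_j=p^i_{t+k}$. By \eqref{eq:ranks}, every $r\in[j+d-1,\,t+k-d+1]$ then satisfies
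\[
B_r\le f(p^i_j)<f(p^t_j)\le A_r.
\]
There are $t+k-j-2d+3\ge k+4-4L\ge L$ such indices $r$. So \eqref{eq:sorted} gives $f(p^t_j)-f(p^i_j)\le\sqrt{4Z/L}$. Averaging over $j\in M$ completes the proof of \eqref{eq:twotime}.

To pass to the maximum, let $X_t=|\phi_t-\phi_{t_0}|$ and $\tau_0=t_0$. Let $\tau_{r+1}$ be the first step in $(\tau_r,t_1]$ at which $X$ exceeds $2X_{\tau_r}$, or $t_1$ if there is none. Then $\tau_L=t_1$. If $\eta>0$ and the last such doubling occurs at $\tau_r$, then
\[
\eta\le2X_{\tau_r}\le4(X_{\tau_r}-X_{\tau_{r-1}})\le4|\phi_{\tau_r}-\phi_{\tau_{r-1}}|.
\]
Hence $\eta^2\le16\sum_{r=1}^L(\phi_{\tau_r}-\phi_{\tau_{r-1}})^2$ in all cases. The event $\{\tau_{r-1}=t,\ \tau_r=i\}$ lies in $\F_{i+k}$, so \eqref{eq:twotime} gives
\[
\E(\phi_{\tau_r}-\phi_{\tau_{r-1}})^2\le\tfrac4L\,\E[U(p^{\tau_r})-U(p^{\tau_{r-1}})].
\]
The sum over $r$ telescopes.
\end{proof}

The next lemma says that, within a block, the worker first follows her initial plan exactly and then stays in a narrow band.

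\begin{lemma}\label{lem:band}
Let $m=p^{t_0}$, and suppose that $c$ first differs from $m$ at step $e\in(t_0,t_1]$. Then $f(m_e)$ and $f(c_e),\dots,f(c_{t_1})$ all lie in $[\phi_{t_0}-\eta,\phi_{t_0}+\eta]$.
\end{lemma}

\begin{proof}
Plans are nondecreasing on their windows, so $f(m_e)\le\phi_{t_0}$ and $f(c_i)\le\phi_i$ for every $i$ in the block. This gives the upper bounds.

If $c_i<m_i$, then $p^i$ is constant on $[i,t_0+k]$ by Lemma~\ref{lem:shape}(b), and so $f(c_i)=\phi_i\ge\phi_{t_0}-\eta$. In particular, $f(m_e)\ge\phi_{t_0}-\eta$ if $c_e<m_e$. If instead $c_e>m_e$, Lemma~\ref{lem:shape}(c) gives $f(m_e)=\phi_{t_0}$. Finally, any $i\ge e$ with $c_i\ge m_i$ has $f(c_i)\ge f(m_e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Apply Lemma~\ref{lem:repair} with $t=1-k$ and $i=T-k$. By concavity, $U(h)\ge U(z)$. At step $T-k$ all incomes are known, so $c=p^{T-k}$ satisfies $U(c)\ge U(h)$ in every scenario. This is the first claim.

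For the second, cover $[1,T-k]$ by $N=\lceil(T-k-1)/L\rceil\le T/L$ consecutive blocks that share endpoints. Let $\eta_1,\dots,\eta_N$ be their values of $\eta$. Since $z\in\cP_1$, we have $\E U(p^1)\ge\OPT_0$. Summing Lemma~\ref{lem:move} therefore gives
\begin{equation}\label{eq:budget}
\sum_{a=1}^N\E\eta_a^2\le\frac{64}L(\ALG_k-\OPT_0).
\end{equation}

Fix a scenario. We build a sequence $\alpha$ with $\alpha_1=f(c_1)$. In each block, take $m$ and $e$ as in Lemma~\ref{lem:band}, with $e=t_1$ if $c=m$ on the block, and set
\[
\alpha_i-\alpha_{i-1}=\begin{cases}f(m_i)-f(m_{i-1})&t_0<i\le e,\\0&e<i\le t_1.\end{cases}
\]
For $i>T-k$, set $\alpha_i-\alpha_{i-1}=f(c_i)-f(c_{i-1})$. By Lemma~\ref{lem:shape}(a), $\alpha$ is nondecreasing, and $\alpha_{i+1}>\alpha_i$ only if $s_i(c)=0$.

By Lemma~\ref{lem:band}, the difference $f(c_i)-\alpha_i$ varies by at most $2\eta_a$ over block $a$. It is constant from step $T-k$ on. So for any $\gamma>0$, adding a suitable constant to $\alpha$ gives a sequence $g$ with
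\[
0<g_i-f(c_i)\le\gamma+2\sum_a\eta_a\qquad\text{for all }i.
\]

Define prices $\lambda_i=1/(2g_i^2)$ and $\lambda_{T+1}=0$. They are nonincreasing, and $\lambda_i>\lambda_{i+1}$ only if $s_i(c)=0$. This includes $i=T$, because the last plan spends everything. For any feasible $x$, therefore,
\[
\sum_i\lambda_i(x_i-c_i)=\sum_i(\lambda_i-\lambda_{i+1})\big(s_i(c)-s_i(x)\big)\le0.
\]
By \eqref{eq:bregman}, $\sqrt{x_i}\le g_i^2/2+\lambda_ix_i$. Using \eqref{eq:bregman} once more, now with $f(c_i)<g_i$, we get
\[
U(x)-U(c)\le\sum_i\Big(\frac{g_i^2}2+\lambda_ic_i-\sqrt{c_i}\Big)\le2\sum_i\big(g_i-f(c_i)\big)^2.
\]
Letting $\gamma\to0$ bounds the regret in this scenario by $8T(\sum_a\eta_a)^2\le8TN\sum_a\eta_a^2$. By \eqref{eq:budget},
\[
\OPT_T-\ALG_k\le\frac{512\,T^2}{L^2}(\ALG_k-\OPT_0)\le\frac{12800\,T^2}{k^2}(\ALG_k-\OPT_0).
\]
Adding $\ALG_k-\OPT_0$ to both sides proves the guarantee. The bounds on the infimum follow from it, from Theorem~\ref{thm:hard}, and from $\OPT_1\le\OPT_k\le\OPT_T$.
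\end{proof}

\paragraph{Remark.} On the instance of Theorem~\ref{thm:large}, taking $k=T-1$ shows that $\OPT_T-\OPT_0=\Omega(T\sqrt Y)$. By Theorem~\ref{thm:guarantee}, the gain of replanning on that instance is therefore $\Theta(k^2\sqrt Y/T)$ for every $k$.

\subsection{Lookahead over Asset Returns}
\label{sec:returns}

The full model of~\cite{source} has a discount factor $\beta\in(0,1]$ and random returns, and its lookahead covers the returns too. There, replanning can fail even with i.i.d.\ inputs.

Take no income, initial assets $a_1=1$, dynamics $a_{t+1}=R_t(a_t-c_t)$ with $0\le c_t\le a_t$, and utility $\sum_t\beta^{t-1}\sqrt{c_t}$. With lookahead $k$, the worker knows $R_t,\dots,R_{t+k-1}$ at step $t$. Replanning optimizes $c_t,\dots,c_{t+k-1}$ and values $a_{t+k}$ by the no-lookahead table, exactly as in Algorithm~1 of~\cite{source}.

\begin{theorem}\label{thm:returns}
Let the returns be i.i.d.\ with finitely many positive values, and suppose that $\beta\,\E\sqrt R=1$. Fix $k\ge1$ and let $\Lambda=\big(\E[R^{1/2}]\,\E[R^{-1/2}]\big)^k$. Then, as $T\to\infty$,
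\[
\frac{\OPT_k}{\OPT_0}\to\sqrt\Lambda\qquad\text{and}\qquad\frac{\ALG_k}{\OPT_0}\to\frac{2\Lambda}{1+\Lambda}.
\]
\end{theorem}

If $R$ is not constant, then $\E[R^{1/2}]\,\E[R^{-1/2}]>1$. The limiting ratio $\ALG_k/\OPT_k$, which is $2\sqrt\Lambda/(1+\Lambda)$, is then exponentially small in $k$.

\begin{proof}
Let $m_t=\beta\sqrt{R_t}$ and $x_t=c_t/(R_1\cdots R_{t-1})$, extending the returns beyond the horizon for convenience. Feasibility means that $x\ge0$ and $\sum_tx_t\le1$. Step $t$ contributes utility $m_1\cdots m_{t-1}\sqrt{x_t}$.

Since $\E m_t=1$, we may reweight the law of each return by $m_t$. Write $\widetilde\E$ for expectation under the resulting i.i.d.\ law. As $x_t$ depends only on $R_1,\dots,R_{t+k-1}$, the expected utility equals
\[
\widetilde\E\sum_t\sqrt{\psi_tx_t},\qquad\text{where }\psi_t=(m_t\cdots m_{t+k-1})^{-2}.
\]
Under the new law, $(\psi_t)$ is bounded, stationary and $k$-dependent, with mean $(\E[1/m_1])^k=\Lambda$. In particular it obeys the strong law of large numbers.

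Cauchy--Schwarz gives $\OPT_k\le\sqrt{\Lambda T}$. Spending $x_t=\psi_t/(\Lambda T)$ at steps $t\le T-k$, for as long as the budget lasts, attains $(1-o(1))\sqrt{\Lambda T}$. For $k=0$ we have $\psi_t=1$. So $\OPT_0=\sqrt T$, and the table values assets $a$ at step $t$ at $\beta^{t-1}\sqrt{(T-t+1)a}$. This proves the first limit.

At step $t\le T-k$, write $M_j=m_t\cdots m_{t+j-1}$, with $M_0=1$. Replanning divides its remaining budget among $x_t,\dots,x_{t+k-1}$ and a remainder $\bar x$, so as to maximize
\[
\sum_{j=0}^{k-1}M_j\sqrt{x_{t+j}}+M_k\sqrt{(T-t-k+1)\,\bar x}.
\]
The optimal shares are proportional to the squared coefficients. So it spends the fraction
\[
\theta_t=\Big(\sum_{j<k}M_j^2+(T-t-k+1)M_k^2\Big)^{-1}=\frac{\psi_t}{T-t+O(1)},
\]
and $x_t=\theta_t\prod_{i<t}(1-\theta_i)$.

Fix $\gamma\in(0,1)$. By the strong law and summation by parts, almost surely
\[
\prod_{i<t}(1-\theta_i)=(1-t/T)^\Lambda+o(1)
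\]
uniformly for $t\le(1-\gamma)T$. A second application of the strong law gives
\[
\frac1{\sqrt T}\sum_{t\le(1-\gamma)T}\sqrt{\psi_tx_t}
=\frac1T\sum_{t\le(1-\gamma)T}\psi_t\Big(1-\frac tT\Big)^{\frac{\Lambda-1}2}+o(1)
\;\longrightarrow\;\int_0^{1-\gamma}\Lambda(1-r)^{\frac{\Lambda-1}2}\,dr.
\]
By Cauchy--Schwarz, the normalized sum over all steps is bounded, and the omitted steps contribute $O(\sqrt\gamma)$ to it. Taking expectations and then letting $\gamma\to0$ gives the limit $2\Lambda/(1+\Lambda)$.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

Without discounting or interest, a worker who replans never ends up worse off than she would have been without notice. Yet she may collect only a $\Theta(k^2/T^2)$ share of what the notice offers. Simulations based on replanning, such as those in~\cite{source}, therefore give a lower estimate of the value of notice to an optimizing worker. They can also overstate how much notice she needs. In Theorem~\ref{thm:hard}, one step is nearly as good as full information, while replanning needs $\Omega(T)$ steps to collect half of that value.

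\paragraph{Worst-Case Instances.} Our income examples use distributions that change over time. We do not determine the worst-case share for i.i.d.\ incomes, and we do not claim that replanning performs poorly on the calibrated inputs of~\cite{source}.

\paragraph{Scope of the Guarantee.} Theorem~\ref{thm:guarantee} is proved for square-root utility, no discounting or interest, and finitely many scenarios. Its constant does not depend on the number of scenarios or on the size of the incomes. We have not optimized it, and it is far from the constant in Theorem~\ref{thm:hard}.

\paragraph{Future Directions.} The main algorithmic question is whether some other table, still indexed only by assets and time, collects a constant share of the value of notice for all independent incomes. Our examples suggest that such a table must credit savings for the notice that the worker has yet to receive.

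\begin{thebibliography}{99}

\bibitem{source} P.~Nokhiz, A.~K. Ruwanpathirana, A.~Bhaskara and S.~Venkatasubramanian. Counting hours, counting losses: The toll of unpredictable work schedules on financial security. arXiv:2504.07719, 2025.

\bibitem{yu} C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue and A.~Wierman. The power of predictions in online control. NeurIPS, 2020. arXiv:2006.07569.

\bibitem{autonomy} Consumer autonomy or illusion? Rethinking consumer agency in the age of algorithms. arXiv:2508.13440, 2025.

\bibitem{deaton} A.~Deaton. Saving and liquidity constraints. \emph{Econometrica}, 59(5):1221--1248, 1991.

\bibitem{bertsekas} D.~P. Bertsekas. Dynamic programming and suboptimal control: A survey from ADP to MPC. \emph{European Journal of Control}, 11:310--334, 2005.

\bibitem{merlis} N.~Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.

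\bibitem{mining} Scheduling with start-triggered revelation: Dual bounds, probing policies, and an application to open-pit mining. arXiv:2612.18433, 2026.

\bibitem{yang} J.~Yang and S.~Ulukus. Optimal packet scheduling in an energy harvesting communication system. \emph{IEEE Transactions on Communications}, 60(1):220--230, 2012.

\bibitem{ziba} A.~Zibaeenejad, S.~Yang and J.~Chen. On optimal power control for energy harvesting communications with lookahead. arXiv:2103.13797, 2021.

\bibitem{moa} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

\end{thebibliography}

\end{document}
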